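# FEEDBACK, MODEL ERROR AND THE STABILITY OF BAYESIAN MULTIPLE MODEL ADAPTIVE CONTROL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stability of the original multiple model adaptive controller is investigated. This controller runs a finite bank of steady-state Kalman filters and applies the average of the corresponding controls, weighted by the *a posteriori* probabilities. No probing signal, dwell time, hysteresis or normalization is added. The plant may be unstable and need not be one of the models.

The noise is Gaussian, and two conditions are imposed. The residual covariances of the filters must be distinct. Also, any noise-free motion on which several models agree, and which is produced by switching among their controllers, must decay. Almost every linear-quadratic-Gaussian bank, of any dimensions, meets both conditions.

It is shown that if the plant is close enough to one of the models, with unmodelled dynamics allowed, then the probability of that model tends to one exponentially. The loop is then stable almost surely and in the mean square, from every initial condition.

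For a compact, analytically parametrized set of single-input plants meeting the second condition, a result is obtained for the whole set. Every sufficiently fine bank with distinct covariances and distinct first Markov parameters keeps the time-averaged mean square of the signals bounded, for almost every plant in the set.

Without the second condition, arbitrarily fine banks can diverge on plants arbitrarily close to one of their models.

---

## CHAPTER I

## INTRODUCTION

An uncertain plant is often represented by a finite set of linear models. A Kalman filter is run for each model, and Bayes' rule converts the residuals into probabilities. Baram [1976] showed that for stationary ergodic observations these probabilities concentrate on the model nearest to the true system in information, provided the nearest model is unique. The set need not contain the true system. He proposed representing a continuum of plants by finitely many models, and his stated motive was the adaptive control of an aircraft over its flight envelope.

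The controller used for that purpose is known as multiple model adaptive control (MMAC). Its input is the probability-weighted average of the controls designed for the individual models.

Once this loop is closed, stationarity is lost. The probabilities determine the input, and the input determines which model looks best. A small model error multiplies signals that may be growing exponentially, and it can then outweigh all the information carried by the noise. Three questions arise. Is the right model still selected when the plant is only near it? Is the loop stable while the selection is being made? Can a finite bank serve a whole envelope of plants?

We give conditions under which the answers are affirmative, and an example in which all three are negative.

### 1.1 Historical Review

The bank of filters goes back to Magill [1965]. Probability-weighted control was studied by Deshpande, Upadhyay and Lainiotis [1973] and applied to the F-8C aircraft by Athans et al. [1977]. Identification in the absence of the true model was treated by Baram [1976] and Baram and Sandell [1978]. Chatzikiriakos and Iannelli [2026] give finite-sample bounds for that problem, with independent random inputs. Greene [1978] and Greene and Willsky [1980] analyzed the closed loop for special model structures, mainly without noise, and found oscillating and bursting behaviour.

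Later stability theory has largely concerned other algorithms. Kumar [1983] biases the likelihood by the optimal cost, with the true system in the set. Supervisory control uses switching with a dwell time or hysteresis, and is robust to model error (Morse [1996], [1997], Hespanha et al. [2001]). Finite coverings of an envelope for such schemes were studied by Anderson et al. [2000]. Kuipers and Ioannou [2010] mix controllers according to a robust parameter estimate, and Rantzer [2021] uses a minimax design.

Fekri, Athans and Pascoal [2006] returned to Bayesian weights, and used Baram's measure to place the filters. The closest earlier stability result is that of Hassani, Hespanha, Athans and Pascoal [2011]. They use tools from supervisory control to obtain bounded signals in this architecture, which was introduced for open-loop stable plants. Zhang, Liu and Hu [2015] prove stability after replacing Bayes' rule by another weighting and assuming that the weights converge.

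We know of no earlier proof of global stability under model error for the unmodified loop with possibly unstable plants. Theorem 6.3 shows that such a result needs a condition on the model set. When the plant is exactly one of the models and the covariances differ, almost sure convergence is easy (it follows at once from Lemma 3.3), and we do not claim it as new.

Several tools are borrowed. Detectability through the residual of the model in use is central to Morse's work. Bounding unmodelled dynamics by a fading-memory signal is standard in robust adaptive control (e.g. Ioannou and Tsakalis [1986]). The supermartingale formed from the square root of a likelihood ratio is classical. Van der Waerden's theorem was applied to the observability of switched systems by Babaali and Egerstedt [2005].

### 1.2 Organization and Results

Chapter 2 defines the loop, the admissible plants and the two conditions, (c2.1) and (c2.2). Chapter 3 contains three lemmas. The most important says that Bayesian weights with distinct covariances are too random to produce a cancellation. Chapter 4 bounds the energy of the loop by charging its growth to the information that the growth reveals.

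Chapter 5 contains the main results, both under (c2.1) and (c2.2). Theorem 5.1 gives convergence and global stability for all plants sufficiently close to a model, with any number of inputs and outputs. Theorem 5.2 and its corollary treat a single-input envelope. There the tolerated model error does not shrink as the bank is refined, but a null set of plants is excluded, and only a bound on the time-averaged mean square is asserted.

Chapter 6 shows that the conditions hold for almost every bank, gives tests in terms of zeros, and constructs the divergent example. Chapter 7 lists open questions.

---

## CHAPTER II

## PRELIMINARIES: THE LOOP, THE PLANT AND THE CONDITIONS

This chapter fixes the set-up. A matrix is called stable if its eigenvalues lie in the open unit disc.

### 2.1 Designs and the Adaptive Loop

A *design* is a tuple $\theta=(F,G,H,L,D,\Sigma)$ in which $\Phi\equiv F(I-LH)$ and $F-GD$ are stable and $\Sigma$ is positive definite. The main example is the linear-quadratic-Gaussian (LQG) design for the model

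$$x_{n+1}=Fx_n+Gu_n+w_n,\qquad z_n=Hx_n+v_n .$$

There $L$ is the steady-state Kalman gain, $\Sigma$ the residual covariance and $D$ the optimal feedback gain.

Let $\Theta$, the *envelope*, be a compact set of designs of common dimensions. A *bank* is a finite subset $\{\theta_1,\dots,\theta_N\}$ with $N\ge2$. The envelope may be the bank itself. For each $\theta\in\Theta$ put

$$\hat z_n(\theta)=H\bar x_n(\theta),\qquad r_n(\theta)=z_n-\hat z_n(\theta),\qquad u_n(\theta)=-D\big(\bar x_n(\theta)+Lr_n(\theta)\big),$$

$$\bar x_{n+1}(\theta)=\Phi\bar x_n(\theta)+FLz_n+Gu_n . \tag{2.1}$$

Only the filters of the bank are implemented, and for them we write $\hat z_{j,n}$, $r_{j,n}$ and $u_{j,n}$. Their initial states are arbitrary. For the analysis we extend these to a Lipschitz function $\bar x_0$ on $\Theta$.

Starting from any positive *a priori* probabilities $p_{j,-1}$, the controller is

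$$p_{j,n}\ \propto\ p_{j,n-1}(\det\Sigma_j)^{-1/2}\exp\{-\tfrac12 r_{j,n}^T\Sigma_j^{-1}r_{j,n}\},\qquad u_n=\sum_{j=1}^N p_{j,n}u_{j,n}. \tag{2.2}$$

### 2.2 Signal Size and the True Plant

Fix $\rho<1$ larger than the spectral radius of every $\Phi$ in $\Theta$. Unless otherwise stated, $C,C_0,C_1,\dots$ denote constants depending only on $\Theta$ and $\rho$. We measure the signals by

$$m_{n+1}=\rho m_n+|z_n|+|u_n|,\qquad m_0>0 .$$

For a function $x$ on $\Theta$, let $\|x\|_{\rm Lip}$ be its supremum norm plus its Lipschitz constant. By compactness, $\|\Phi^t\|\le C\rho_1^t$ on $\Theta$ for some $\rho_1<\rho$. Telescoping the difference of two powers gives $\|\Phi^t\|_{\rm Lip}\le C\rho^t$. Hence

$$\|x\|\equiv\sup_{t\ge0}\rho^{-t}\|\Phi^tx\|_{\rm Lip}$$

is an equivalent norm. Its closed balls are compact under uniform convergence, by the Arzelà–Ascoli theorem.

By (2.1), $\|\bar x_{n+1}\|\le\rho\|\bar x_n\|+C_0(|z_n|+|u_n|)$. We take $m_0\ge\|\bar x_0\|/C_0$. Then $\|\bar x_n\|\le C_0m_n$ for all $n$, and so

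$$|\hat z_n(\theta)|\le Cm_n,\quad |\hat z_n(\theta)-\hat z_n(\theta')|\le C|\theta-\theta'|m_n,\quad |u_n(\theta)|\le C_1(m_n+|z_n|). \tag{2.3}$$

Let $(z_n)$ be adapted to an increasing family of σ-algebras $(U_n)$, with $U_{-1}$ trivial. The plant is **$\eta$-close to $\theta_k$** if, for some $m_0$ as above,

$$z_n=\hat z_{k,n}+b_n+e_n,\qquad |b_n|\le\eta m_n,\qquad \|S_n-\Sigma_k\|\le\eta . \tag{2.4}$$

Here $b_n$ and $S_n$ are $U_{n-1}$-measurable, and the conditional law of $e_n$ given $U_{n-1}$ is $N(0,S_n)$. The error $b_n$ may depend on the past in any way. Thus (2.4) admits nonlinear, time-varying and higher-order dynamics. Since $m_0$ may be large, it also admits arbitrary initial errors.

The **linear plant $\theta_*$** is the system, in steady-state innovations form,

$$z_n=H_*x_n+e_n,\qquad x_{n+1}=F_*(x_n+L_*e_n)+G_*u_n, \tag{2.5}$$

with independent $e_n\sim N(0,\Sigma_*)$ and any given $x_0$. If $\theta_*\in\Theta$, then $x_n-\bar x_n(\theta_*)=O(\rho^n)$. By (2.3), this plant is $\eta$-close to $\theta_k$ whenever $|\theta_*-\theta_k|\le\eta/C$. Applying the same argument to a neighbourhood of $\theta_k$ covers nearby plants outside $\Theta$.

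We always take $\eta\le\eta_1$. Here $\eta_1\le1$ depends only on $\Theta$, and is small enough that $\frac12\Sigma_k\le S_n\le2\Sigma_k$ and that Lemma 3.3 applies. We write

$$d_{j,n}\equiv\hat z_{k,n}-\hat z_{j,n},\qquad\text{so that}\qquad r_{j,n}=d_{j,n}+b_n+e_n .$$

### 2.3 The Two Conditions

The first condition is Baram's condition (c6.2), required of all pairs.

**(c2.1)** The matrices $\Sigma_1,\dots,\Sigma_N$ are pairwise distinct.

The second concerns motions that the residuals cannot reveal. A *silent motion* consists of signals $(u_n,z_n)$, designs $\vartheta_n\in\Theta$, and a state sequence $x_n(\theta)$ for each design $\theta$ occurring among the $\vartheta_n$. The initial states are bounded, and for all such $\theta$ and all $n\ge0$,

$$x_{n+1}(\theta)=Fx_n(\theta)+Gu_n,\qquad z_n=Hx_n(\theta),\qquad u_n=-D(\vartheta_n)\,x_n(\vartheta_n). \tag{2.6}$$

One controller acts at each instant, and every model whose controller is ever used explains all the data exactly.

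**(c2.2)** In every silent motion, $(u_n,z_n)\to0$.

A silent motion with a single design always decays, because $F-GD$ is stable. Condition (c2.2) places no stability requirement on mixtures of controllers, or on a controller applied to the wrong plant.

---

## CHAPTER III

## DECAY, CANCELLATION AND INFORMATION

We first put (c2.2) into a finite-time form. We then establish two properties of the weights, both valid under feedback and model error.

### 3.1 Nearly Silent Records

A *record* of length $T$ consists of:

- a number $m_0>0$ and a function $\bar x_0$ with $\|\bar x_0\|\le C_0m_0$;
- data $(z_n,u_n)_{n<T}$ with $|u_n|\le C_1(m_n+|z_n|)$;
- designs $\vartheta_0,\dots,\vartheta_{T-1}\in\Theta$.

The remaining quantities are computed as in Chapter 2. Any stretch of a record is a record. So is any stretch of the loop (2.2), once designs are attached to it.

**Lemma 3.1**

Under (c2.2) there are $T\ge2$ and $c_0\in(0,1]$, depending only on $\Theta$ and $\rho$, such that $m_T\le m_0/4$ for every record of length $T$ satisfying

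(i) $|r_n(\vartheta_t)|\le c_0m_0$ for all $n,t<T$;

(ii) $|u_n-u_n(\vartheta_n)|\le c_0m_0$ for all $n<T$, with at most one exception.

**Proof**

Call a record exact if the left sides of (i) and (ii) vanish without exception. When those of (i) vanish, (2.3) gives $m_{n+1}\le am_n$ for a constant $a\ge1$.

There is a $T_0$ such that every exact record of length $T_0$ has $m_n\le m_0/2$ for some $n\le T_0$. Otherwise there are exact records of unbounded length with $m_0=1$ and $m_n>1/2$ throughout. Along a diagonal subsequence, $\bar x_0$ converges uniformly and each $z_n,u_n,\vartheta_n$ converges. The limit is a silent motion with $x_n=\bar x_n$ and $m_n\ge1/2$ for all $n$. This contradicts (c2.2).

By iteration, an exact record of length $t$ has

$$m_t\le a^{T_0}2^{-\lfloor t/T_0\rfloor}m_0 .$$

A record that is exact apart from one exception in (ii) splits into two exact records and a single step. It therefore has

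$$m_T\le4a^{2T_0+1}2^{-(T-1)/T_0}m_0 .$$

Choose $T$ so that the right side is at most $m_0/8$. If no $c_0$ worked for this $T$, the same compactness argument would produce such a record with $m_T\ge m_0/4$. ■

### 3.2 The Weights Do Not Cancel

For a word $w=(w_0,\dots,w_{s-1})$ with letters in $\{1,\dots,N\}$, and a starting time $n$, put

$$P_w=\prod_{t<s}p_{w_t,n+t}.$$

These numbers sum to one.

**Lemma 3.2**

Let (c2.1) and (2.4) hold. For each $s\ge1$ and $\varepsilon>0$ there is a $\delta\in(0,1]$, depending only on $s$, $\varepsilon$ and the bank, such that for all $U_{n-1}$-measurable real variables $v_w$,

$$P\Big\{\Big|\sum_wP_wv_w\Big|<\delta\sum_wP_w|v_w|\ \Big|\ U_{n-1}\Big\}\le\varepsilon .$$

**Proof**

First let $s=1$, and discard the indices with $v_j=0$. Given $U_{n-1}$, and up to a common factor, $p_{j,n}|v_j|$ equals

$$\phi_j(e)=\exp\{f_j(e)-\tfrac12e^T\Sigma_j^{-1}e\}$$

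at $e=e_n$, where $f_j$ is affine. The conditional density of $e_n$ is at most a constant times that of $N(0,2\Sigma_k)$.

Consider any sequence of ratios $|\sum_j\pm\phi_j|/\sum_j\phi_j$, with arbitrary affine $f_j$. We show that some subsequence converges Lebesgue almost everywhere to a positive limit. By dominated convergence, this excludes a sequence of counterexamples with $\delta\to0$.

Pass to a subsequence on which the index set and the signs are fixed. Arrange also that each difference $f_i-f_j$ either converges, or tends to infinity in norm with a convergent direction. Call $i$ and $j$ equivalent in the first case. Outside finitely many hyperplanes, $\phi_i(e)/\phi_j(e)$ tends to $0$ or $\infty$ for every inequivalent pair.

At each such $e$ one class $J$ therefore dominates. Fixing $l\in J$, the ratio tends to

$$\Big|\sum_{j\in J}\pm\phi_j^\infty(e)\Big|\Big/\sum_{j\in J}\phi_j^\infty(e),\qquad \phi_j^\infty(e)=\exp\{\lim(f_j-f_l)(e)-\tfrac12e^T\Sigma_j^{-1}e\}.$$

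By (c2.1) there is a direction in which the forms $e^T\Sigma_j^{-1}e$ are all different. Along it, one term of the signed sum dominates at infinity. The signed sum is thus a nonzero analytic function, and it vanishes only on a null set. There are finitely many classes, so the case $s=1$ is proved.

For $s>1$ write

$$\sum_wP_wv_w=\sum_jp_{j,n+s-1}\Big(\sum_{w'}P_{w'}v_{w'j}\Big).$$

The inner sums are $U_{n+s-2}$-measurable. Apply the case $s=1$ to the outer sum and the induction hypothesis to the $N$ inner sums, each with probability $\varepsilon/(N+1)$. ■

### 3.3 Information under Model Error

Let

$$B_{jk}=\tfrac12\log\frac{\det\frac12(\Sigma_j+\Sigma_k)}{(\det\Sigma_j\det\Sigma_k)^{1/2}}$$

be the Bhattacharyya distance between $N(0,\Sigma_j)$ and $N(0,\Sigma_k)$. It is nonnegative, and positive when $\Sigma_j\ne\Sigma_k$.

**Lemma 3.3**

There are $\alpha,\beta,\eta_1>0$, depending only on $\Theta$, such that under (2.4) with $\eta\le\eta_1$ each sequence $\exp Z_{j,n}$ is a supermartingale, where

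$$Z_{j,n}=\tfrac12\log\frac{p_{j,n}}{p_{k,n}}+\sum_{t=0}^n\big(B_{jk}-\beta\eta+\alpha|d_{j,t}|^2-\beta|b_t|^2\big).$$

**Proof**

Let $\Psi$ be the logarithm of the conditional expectation of

$$\Big(\frac{p_{j,n}\,p_{k,n-1}}{p_{k,n}\,p_{j,n-1}}\Big)^{1/2}.$$

This Gaussian integral is finite, since $S_n^{-1}+\frac12\Sigma_j^{-1}-\frac12\Sigma_k^{-1}>0$. Hence $\Psi$ is a constant plus a quadratic form in $(d,b)=(d_{j,n},b_n)$, with coefficients smooth in the three covariances.

For $S_n=\Sigma_k$ and $b=0$, the Bhattacharyya formula gives

$$\Psi=-B_{jk}-\tfrac14d^T(\Sigma_j+\Sigma_k)^{-1}d .$$

By compactness, for small $\eta$ the constant is at most $-B_{jk}+\beta\eta$, and the part quadratic in $d$ is at most $-2\alpha|d|^2$. The terms involving $b$ are at most $\alpha|d|^2+\beta|b|^2$ if $\beta$ is large enough. ■

---

## CHAPTER IV

## GROWTH AND INFORMATION

Suppose the signals grow while some model carries weight, and that this produces a large residual for that model. Then the model and its neighbours cannot return until the energy has grown by a factor of order $\eta^{-2}$. In this chapter we turn that observation into a bound. We repeatedly use the maximal inequality: a nonnegative supermartingale starting at $Y$ ever exceeds $\lambda$ with probability at most $Y/\lambda$.

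### 4.1 Windows

Assume (c2.2) and (2.4), and take $T$ from Lemma 3.1. Divide time into windows $I_i=\{iT,\dots,(i+1)T-1\}$, and put

$$V_i=U_{iT-1},\qquad y_i=m_{iT},\qquad \xi_i=1+\sum_{n\in I_i}|e_n| .$$

Then $y_i$ is $V_i$-measurable. By (2.3) and (2.4) there is a $\Gamma\ge1$, depending only on $\Theta$ and $\rho$, such that

$$m_n\le\Gamma(y_i+\xi_i),\qquad iT\le n\le(i+1)T. \tag{4.1}$$

Given $\gamma\in(0,1)$, call model $j$ *active* in $I_i$ if $p_{j,n}\ge\gamma$ for some $n\in I_i$. Consider the following condition, with parameters $\varepsilon$, $c\le1$, $R\ge1$ and $\gamma$.

**(c4.1)** For each $i$ there is an event $E_i\in V_{i+1}$, with $P(E_i\mid V_i)\le\varepsilon$, outside which at least one of the following holds:

(a) $y_i\le R\xi_i$;

(b) $y_{i+1}\le y_i/2$;

(c) $|d_{j,n}|\ge cy_i$ for some $n\in I_i$ and some $j$ active in $I_i$.

For $h\ge1$, let $\Omega_h$ be the event that

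$$Z_{j,n}\le\sqrt h\ \text{ for all }j,n,\qquad \sum_{s\le i}\xi_s^2\le C_2(h+i)\ \text{ for all }i.$$

For a large constant $C$, the sequence $\exp\sum_{s\le i}(\xi_s^2/C-1)$ is a supermartingale. Taking $C_2=2C$, and using Lemma 3.3, we obtain

$$P(\Omega_h^c)\le C'e^{-\sqrt h}. \tag{4.2}$$

The constant $C'$ depends on the *a priori* probabilities.

For $K\ge1$ and $h\ge h_0\equiv\max(1,y_0^2,\log^2\gamma)$, define

$$W_i=Kh+2y_i^2+\sum_{s<i}y_s^2,\qquad \sigma=\inf\{i:W_i\le Ki\}.$$

Note that $\sigma\ge h$.

If $j$ is active in $I_i$, then $p_{j,n}/p_{k,n}\ge\gamma$ for some $n\in I_i$. On $\Omega_h$, the bound on $Z_{j,n}$, together with (2.4) and (4.1), then gives

$$iTB_{jk}+\alpha\sum_{t<iT}|d_{j,t}|^2\le2\sqrt h+C\eta(h+i)+C\eta^2W_i . \tag{4.3}$$

### 4.2 The Energy Bound

**Theorem 4.1**

Let $q\ge1$, and suppose that (c4.1) holds with $\varepsilon=\frac14(1+8\Gamma^2)^{-q}$. There are $\eta_2>0$, depending only on $\Theta,\rho,c$, and $K_0$, depending only on $\Theta,\rho,c,R$, with the following property.

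If $\eta\le\eta_2$, $K\ge K_0$ and $h\ge h_0$, then there is a random variable $\Lambda$ with $P(\Lambda>\lambda)\le\lambda^{-q}$ such that, on $\Omega_h$,

$$W_i\le(K+2)^2h\Lambda^2\qquad\text{for all }i<\sigma .$$

**Proof**

Let $\chi_i=y_i^2/W_i\le1/2$. Put $\mu_i=1+8\Gamma^2\chi_i$ on $E_i$, and $\mu_i=1-\chi_i/2$ off $E_i$. By convexity,

$$E(\mu_i^q\mid V_i)\le1-\tfrac12(1-\varepsilon)\chi_i+\varepsilon(1+8\Gamma^2)^q\chi_i\le1 .$$

Hence $\Lambda=\sup_i\prod_{s<i}\mu_s$ has the stated tail.

By (2.3) we can partition $\Theta$ into $M$ cells, within each of which

$$|\hat z_n(\theta)-\hat z_n(\theta')|\le cm_n/(4\Gamma).$$

The number $M$ depends only on $\Theta,\rho,c$. We keep one account for each cell, and an extra account numbered $0$. Windows are charged as follows.

- If (a) holds, the amount $v_i=R^2\xi_i^2$ is charged to account $0$.
- If (a) and (b) fail and $E_i$ does not occur, then (c) holds. The amount $v_i=y_i^2$ is charged to the cell of one model $j$ as in (c).
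- Otherwise nothing is charged.

In the second case $m_n\le2\Gamma y_i$ in the window. Therefore *every* model $l$ of the charged cell has $|d_{l,n}|\ge cy_i/2$ for some $n\in I_i$.

Let $A_{g,i}$ be $h$ plus the total charged to account $g$ before window $i$. Put $\kappa=1/(2M+2)$, and choose $a\le1$ with $(1+1/a)^\kappa\ge1+11\Gamma^2$. By concavity,

$$1+11\Gamma^2\min(1,at)\le(1+t)^\kappa,\qquad t\ge0. \tag{4.4}$$

Now work on $\Omega_h$ with $i<\sigma$, so that $h+i\le2W_i/K$. We have

$$A_{0,i+1}\le2(1+R^2C_2)W_i/K .$$

If window $i$ is charged to cell $g$ through the active model $j$, then (4.3) gives

$$A_{g,i}\le h+\frac4{c^2}\sum_{t<iT}|d_{j,t}|^2\le\frac C{c^2}\Big(\eta^2+\frac1K\Big)W_i .$$

Choose $\eta_2$ and $K_0$ so that both right sides are at most $aW_i$. Whenever window $i$ is charged to an account $g$, we then have $A_{g,i}\le aW_i$ and $v_i\le W_i$.

Next, $W_{i+1}=W_i+2y_{i+1}^2-y_i^2$. In an uncharged window, (a) fails and either $E_i$ or (b) holds. Thus $W_{i+1}\le\mu_iW_i$, by (4.1).

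In a charged window $y_{i+1}^2\le4\Gamma^2v_i$. Using $\mu_i\ge3/4$, and (4.4) with $t=v_i/A_{g,i}$, we get

$$\frac{W_{i+1}}{W_i}\le\mu_i\Big(1+11\Gamma^2\frac{v_i}{W_i}\Big)\le\mu_i\Big(\frac{A_{g,i+1}}{A_{g,i}}\Big)^\kappa .$$

Multiply these inequalities. Every account satisfies $A_{g,i}\le W_i$ for $i<\sigma$, so

$$W_i\le W_0\Lambda\prod_{g=0}^M(A_{g,i}/h)^\kappa\le W_0\Lambda\,(W_i/h)^{1/2}.$$

Since $W_0\le(K+2)h$, this is the required bound. ■

**Corollary 4.1**

If the hypotheses of Theorem 4.1 hold with $q=4$ and $\eta\le\eta_2$, then

$$\sup_{n\ge1}\frac1n\sum_{t<n}E\big(|z_t|^2+|u_t|^2\big)<\infty. \tag{4.5}$$

**Proof**

For $n\ge h_0$ and $\lambda\ge1$ take $h=\lambda n$. Then $n-1<\sigma$, and

$$P\Big\{\sum_{s<n}y_s^2>(K+2)^2n\lambda^3\Big\}\le\lambda^{-4}+C'e^{-\sqrt\lambda}.$$

Integrating gives $E\sum_{s<n}y_s^2=O(n)$. Now use (4.1) and $|z_t|+|u_t|\le m_{t+1}$. ■

---

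## CHAPTER V

## STABILITY IN THE ABSENCE OF THE TRUE MODEL

It remains to verify (c4.1). We do so in two ways. The first applies in all dimensions, and gives a constant $c$ that depends on the bank. The second applies to a single input, and gives a constant that depends only on the envelope.

### 5.1 Plants Close to a Model

**Theorem 5.1**

Let the bank satisfy (c2.1), and let it satisfy (c2.2) with $\Theta$ equal to the bank. For each $q\ge2$ there are $\eta>0$ and $J<\infty$, depending only on the bank, $\rho$ and $q$, with the following property.

If the plant is $\eta$-close to $\theta_k$, then for all initial conditions and all positive *a priori* probabilities the loop (2.2) satisfies:

(i) $\displaystyle\limsup_{n\to\infty}\frac1n\log p_{j,n}\le-B_{jk}<0$ almost surely, for each $j\ne k$;

(ii) $\displaystyle\limsup_{n\to\infty}\frac1n\sum_{t<n}(|z_t|^2+|u_t|^2)\le J$ almost surely;

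(iii) $u_n-u_{k,n}\to0$ exponentially, almost surely;

(iv) $\displaystyle\sup_nE(|z_n|^q+|u_n|^q)<\infty$.

**Proof**

We use Theorem 4.1 with exponent $2q$, which fixes $\varepsilon$.

*Step 1. The loop is an average of switched runs.* Fix a window $I_i$, and write $y=y_i$ and $n=iT$. For each word $w$ of length $T$, define a record starting from $(y,\bar x_n)$. At step $s$ its output is the prediction of filter $k$, and its input is the control proposed by design $\theta_{w_s}$.

Mark the quantities of this record by the superscript $w$. They are $V_i$-measurable, and $m_T^w\le Cy$. The residual of filter $j$ in it is $d^w_{j,s}$. By Lemma 3.1,

$$m_T^w\le y/4\quad\text{unless}\quad|d^w_{j,s}|>c_0y\ \text{ for some }s\text{ and some letter }j\text{ of }w. \tag{5.1}$$

Let $X_t$ be the stacked filter states. Since $z_t=\hat z_{k,t}+r_{k,t}$, the loop has the form

$$X_{t+1}=\sum_jp_{j,t}\mathcal A_jX_t+O(|r_{k,t}|),$$

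where $\mathcal A_j$ is one step of the above record with letter $j$. The input $u_t$ has a representation of the same form. Expanding the products shows that $z_{n+s}$, $u_{n+s}$ and $d_{j,n+s}$ equal

$$\sum_wP_wz^w_s,\qquad\sum_wP_wu^w_s,\qquad\sum_wP_wd^w_{j,s},$$

up to errors of at most $C\sum_{t\in I_i}|r_{k,t}|$. If (a) fails, these errors are at most $C\tau y$, where $\tau=\eta+1/R$. In particular,

$$y_{i+1}\le\sum_wP_wm^w_T+C\tau y. \tag{5.2}$$

*Step 2. Verification of (c4.1).* Apply Lemma 3.2 to each coordinate of each family $(d^w_{j,s})_w$. There are a $\delta>0$ and an event $E_i$, of conditional probability at most $\varepsilon$, outside which

$$\sum_wP_w|d^w_{j,s}|\le\frac C\delta\Big|\sum_wP_wd^w_{j,s}\Big|\qquad\text{for all }j,s.$$

Suppose that $E_i$, (a) and (c) all fail. For active $j$, the right side is at most $C\delta^{-1}(c+\tau)y$. The words containing an inactive letter have total weight at most $TN\gamma$. By (5.1) and Markov's inequality, the words with $m^w_T>y/4$ have total weight at most

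$$TN\gamma+C\delta^{-1}(c+\tau).$$

Choose $\gamma$, $c$ and $1/R$ small. Then (5.2) gives (b) for all small $\eta$, and (c4.1) holds.

If no $j\ne k$ is active, every word except $k\cdots k$ contains an inactive letter, and $d_k^w=0$. In that case (a) or (b) holds *even on $E_i$*. Consequently, in such a window,

$$y_{i+1}\le\tfrac12y_i+2\Gamma R\xi_i,\qquad W_{i+1}\le W_i+8\Gamma^2R^2\xi_i^2. \tag{5.3}$$

*Step 3. The other models leave for good.* Fix $K\ge\max(K_0,16\Gamma^2R^2C_2)$, and let $B=\min_{j\ne l}B_{jl}>0$. Take $\eta\le\eta_2$. On $\Omega_h$, Theorem 4.1 gives $Ki<W_i\le(K+2)^2h\Lambda^2$ for $i<\sigma$. So $\sigma$ is finite almost surely there, and

$$W_\sigma\le K\sigma\le K+(K+2)^2h\Lambda^2. \tag{5.4}$$

We claim that no $j\ne k$ is active in any window $i\ge\sigma$. Suppose this is true of the windows $\sigma,\dots,i-1$. Since $h\le\sigma\le i$, (5.3) gives

$$W_i\le K\sigma+8\Gamma^2R^2C_2(h+i)\le2Ki .$$

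If some $j\ne k$ were active in $I_i$, then (4.3) would give

$$iTB\le2\sqrt i+2C(\eta+\eta^2K)\,i .$$

This is false when $\eta$ is small and $h$ is large. The claim follows by induction.

*Step 4. Conclusions.* On $\Omega_h$ we now have $\sum_{t\le n}m_t^2\le CKn$ for all large $n$. This gives (ii). Inserted in $Z_{j,n}\le\sqrt h$, it also gives

$$\limsup\frac1n\log p_{j,n}\le-2B_{jk}+C(\eta+\eta^2K),$$

and hence (i) for small $\eta$. Assertion (iii) follows from (i), (2.3) and $m_n=O(\sqrt n)$. These assertions hold almost surely because $P(\Omega_h)\to1$.

For (iv), let $i_*$ be the first window from which no $j\ne k$ is ever active, and let $Y=\max_{i\le i_*}y_i$. On $\Omega_h$ we have $Y^2\le W_\sigma$. Taking $h=\lambda$ in (5.4) yields, for large $\lambda$,

$$P\{Y^2>K+(K+2)^2\lambda^3\}\le\lambda^{-2q}+C'e^{-\sqrt\lambda}.$$

Thus $EY^q<\infty$. By (5.3), for every $i$,

$$y_i\le Y+2\Gamma R\sum_{s<i}2^{-(i-1-s)}\xi_s .$$

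Minkowski's inequality and (4.1) complete the proof. ■

### 5.2 A Whole Envelope

The constant $\delta$ of Lemma 3.2 is not uniform over banks. Theorem 5.1 therefore does not show that refining a bank will ever cover an envelope. For a single input we can remove $\delta$ from the margin, by showing that when the signals are large the controller seldom mixes twice in one window.

Let the input be scalar, and let the plant be the linear plant (2.5). Let $w=(w_1,\dots,w_s)$ be a word with $0\le s\le T-2$. Start the noise-free plant and all the filters at rest. Apply $u_0=1$, followed by $u_t=u_{w_t,t}$ for $1\le t\le s$. Denote the resulting residuals by $\psi_{j,t}$, and for $l\ne j$ put

$$\Delta_{l,j,w}=\sum_{t=1}^{s+1}\big(\psi_{l,t}^T\Sigma_l^{-1}\psi_{l,t}-\psi_{j,t}^T\Sigma_j^{-1}\psi_{j,t}\big).$$

For a given bank these are finitely many polynomials in $(F_*,G_*,H_*)$. Consider the following condition.

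**(c5.1)** None of the numbers $\Delta_{l,j,w}$ is zero.

Let $j_n$ be a most probable model at time $n$, and let $s_n=|u_n-u_{j_n,n}|$. This is the amount by which mixing changes the input.

**Lemma 5.1**

Let a single-input linear plant satisfy (2.4) and (c5.1), and let (c2.1) hold. For $t<n$ in $I_i$ and each $\tau>0$,

$$P\{s_t>\tau y_i,\ s_n>\tau y_i\mid V_i\}\to0\qquad\text{as }y_i\to\infty,$$

uniformly in $i$ and in the past.

**Proof**

In this proof constants may depend on the bank and the plant. Write $y=y_i$, and use induction on $n-t$.

Fix $\tau'\le\min(\tau,1)$. By the Gaussian tail and the induction hypothesis, we may discard an event of vanishing probability and assume that

$$\xi_i\le\tau'y,\qquad s_{t'}\le\tau'y\quad(t<t'<n).$$

All residuals and controls in the window are then $O(y)$.

Let $l=j_n$. Since

$$\tau y<s_n\le\sum_{j\ne l}p_{j,n}|u_{j,n}-u_{l,n}|,$$

some $j\ne l$ has $p_{j,n}\ge\tau/C$. Hence $|\log(p_{j,n}/p_{l,n})|\le\log(C/\tau)$.

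Let $w=(j_{t+1},\dots,j_{n-1})$. For each fixed value of $w$, linearity gives the residual of any filter at a time $t'\in[t,n]$ as the sum of three terms:

- a $U_{t-1}$-measurable vector;
- $u_t$ times that filter's response $\psi$ at lag $t'-t$;
- an error $O(\tau'y)$.

Substituting in (2.2),

$$2\log(p_{j,n}/p_{l,n})=Q_{l,j,w}(u_t)+O(\tau'y^2).$$

Here $Q_{l,j,w}$ is a quadratic polynomial with $U_{t-1}$-measurable coefficients. Its leading coefficient is $\Delta_{l,j,w}\ne0$. For large $y$ we get $|Q_{l,j,w}(u_t)|\le C\tau'y^2$. Therefore

$$|u_t-v|\le C\sqrt{\tau'}\,y,$$

where $v$ is the real part of one of its roots. Thus $v$ belongs to a list of $U_{t-1}$-measurable numbers whose length is bounded.

Put $\bar u_a=E(u_{a,t}\mid U_{t-1})$, so that $u_{a,t}=\bar u_a+O(\tau'y)$. Given $\varepsilon'>0$, apply Lemma 3.2 to the variables $\bar u_a-v$, for every $v$ in the list. There is a $\delta$, independent of $\tau'$, such that outside an event of probability at most $\varepsilon'$,

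$$\frac\delta N|\bar u_{j_t}-v|\le\Big|\sum_ap_{a,t}(\bar u_a-v)\Big|\le C\sqrt{\tau'}\,y .$$

It follows that $s_t\le C\delta^{-1}\sqrt{\tau'}\,y$, which is less than $\tau y$ if $\tau'$ is small. The upper limit of the probability in question is thus at most $\varepsilon'$, and $\varepsilon'$ is arbitrary. ■

**Theorem 5.2**

Let $\Theta$ be a compact set of single-input designs satisfying (c2.2). There is an $\eta_*>0$, *depending only on $\Theta$*, with the following property.

Take any bank in $\Theta$ satisfying (c2.1). Take any linear plant $\theta_*\in\Theta$ that lies within $\eta_*$ of a member of the bank and satisfies (c5.1). Then the loop (2.2) satisfies the mean-square bound (4.5), for all initial conditions and all positive *a priori* probabilities.

**Proof**

Fix $\rho$. Take $q=4$, $c=c_0/2$ and $\gamma=1/N$, so that every $j_n$ is active in its window. Choose $\eta_*$ so that the plant is $\eta$-close to a member of the bank, with

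$$\eta\le\min\{\eta_1,\ \eta_2,\ c_0/(8\Gamma)\}.$$

This choice does not involve the bank.

Let $E_i$ be the event that $y_i>R$ and that $s_n>c_0y_i$ at two or more times in $I_i$. By Lemma 5.1, $P(E_i\mid V_i)\le\varepsilon$ for some $R\ge4/c_0$. This $R$ depends on the bank and the plant, but $\eta_2$ does not depend on $R$.

Suppose that $E_i$, (a) and (c) all fail. Then $s_n\le c_0y_i$ in $I_i$, with at most one exception. Also, for $n,t\in I_i$,

$$|r_{j_t,n}|\le|d_{j_t,n}|+|b_n|+|e_n|\le\Big(\frac{c_0}2+2\Gamma\eta+\frac1R\Big)y_i\le c_0y_i .$$

Lemma 3.1, with $\vartheta_n=\theta_{j_n}$, gives (b). So (c4.1) holds, and Corollary 4.1 applies. ■

**Corollary 5.1**

Let $\Theta=\{\theta(a):a\in A\}$ be as in Theorem 5.2, with $A\subset R^d$ compact. Suppose that $a\mapsto(F,G,H)$ is real-analytic on a connected open set containing $A$. Take any $\eta_*$-dense bank in $\Theta$ whose covariances $\Sigma_j$ are pairwise distinct and whose first Markov parameters $H_jG_j$ are pairwise distinct.

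Then (4.5) holds for the linear plant $\theta(a)$ for Lebesgue almost every $a\in A$. If $d=1$, it holds for all but finitely many $a$.

**Proof**

When the plant is $\theta_l$, we have $\psi_{l,t}=0$ for all $t$, while $\psi_{j,1}=H_lG_l-H_jG_j\ne0$. So $\Delta_{l,j,w}<0$ at that point. Each $\Delta_{l,j,w}$ is therefore a nonzero analytic function of $a$. Its zero set is null, and meets $A$ in a finite set if $d=1$. ■

---

## CHAPTER VI

## THE CONDITIONS ON THE MODEL SET

We show that the two conditions hold for almost every bank, give tests for (c2.2), and show that neither condition can be omitted from Theorem 5.1.

### 6.1 Almost Every Bank

**Theorem 6.1**

Fix the dimensions, the number $N$, positive definite noise covariances $Q_w,Q_v$, and positive definite cost weights. Consider the $N$-tuples of stabilizable and detectable triples $(F_j,G_j,H_j)$. The LQG bank satisfies (c2.1) and (c2.2), with $\Theta$ equal to the bank, on an open dense subset of full Lebesgue measure.

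**Proof**

The set of tuples is open. It is connected, because replacing $F$ by $tF$ with $0\le t\le1$ preserves stabilizability and detectability, and at $F=0$ all $G,H$ are allowed.

On this set the stabilizing Riccati solutions are real-analytic. This follows from the implicit function theorem, since the linearized Riccati equation is a Lyapunov equation with a stable matrix. It thus suffices to express the conditions through finitely many analytic functions, and to show that none vanishes identically.

At $F_j=0$ we have $\Sigma_j=H_jQ_wH_j^T+Q_v$. So $\Sigma_j-\Sigma_l$ is not identically zero, which settles (c2.1).

Let $\nu$ be the state dimension. Let $S$ be a set of at least two models, and let $w\in S^{2\nu}$. Drive all models in $S$ by $u_n=-D_{w_n}x_n(\theta_{w_n})$. Consider the linear map from their initial states to the differences

$$H_jx_n(\theta_j)-H_lx_n(\theta_l),\qquad j,l\in S,\quad n<2\nu .$$

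Take $G_j=0$, and take observable pairs $(F_j,H_j)$ with stable, pairwise disjoint spectra. The map is then injective, since each pair $(\mathrm{diag}(F_j,F_l),[H_j,-H_l])$ is observable. Hence one of its maximal minors is not identically zero.

Outside the zero sets of these finitely many minors, every silent motion involving two or more designs is zero. Those involving one design decay. ■

### 6.2 Tests in Terms of Zeros

For two designs $\theta,\theta'$ consider the pencil

$$\begin{bmatrix}\lambda I-F&0&-G\\0&\lambda I-F'&-G'\\H&-H'&0\end{bmatrix}.$$

Call the pair *regular* if the pencil has full column rank for some $\lambda$. For a single input, this means that the two transfer functions differ. The finitely many $\lambda$ at which the rank drops are the *zeros* of the pair. A zero is *unstable* if $|\lambda|\ge1$.

**Theorem 6.2**

Suppose that every pair of distinct designs in $\Theta$ is regular. Then (c2.2) holds, whatever the stabilizing gains, in each of the following cases.

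1) $\Theta$ is finite, and no pair has two distinct unstable zeros whose ratio is a root of unity.

2) No pair has two distinct unstable zeros of equal modulus.

**Proof**

Take a silent motion involving at least two designs, and select two of them. By the Smith form, some polynomial matrix multiplies their pencil into a scalar polynomial times the identity, and the roots of that polynomial are the zeros. Hence, for large $n$, $(u_n,z_n)$ is a finite sum of terms $n^s\lambda^n$ with vector coefficients, where each $\lambda$ is a zero.

Each $x_n(\theta)$ satisfies the stable recursion (2.1). It therefore has the same form, with additional exponents of modulus less than one.

*Case 1.* For large $n$, the sequences $c_n(\theta)=u_n+Dx_n(\theta)$ satisfy a common linear recurrence, of order $r$ say. Van der Waerden's theorem states that any finite colouring of the positive integers contains arbitrarily long arithmetic progressions of one colour. So some $\theta$ equals $\vartheta_n$ along a progression of $r$ large values of $n$, with some difference $t$.

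There $c_n(\theta)=0$. Along the continued progression this sequence again satisfies a recurrence of order $r$, so it vanishes on all of it.

The $t$-th powers of the unstable zeros are distinct. Hence all the unstable terms of $c_n(\theta)$ vanish, and $c_n(\theta)\to0$. Since

$$x_{n+1}(\theta)=(F-GD)x_n(\theta)+Gc_n(\theta),$$

the motion tends to zero.

*Case 2.* If the motion does not tend to zero, it has a single leading term:

$$(u_n,z_n)/(n^s\lambda^n)\to(\tilde u,\tilde z)\ne0,\qquad|\lambda|\ge1 .$$

The filters are uniformly stable and their initial states are bounded. So $x_n(\theta)/(n^s\lambda^n)$ converges to a limit $\tilde x(\theta)$, uniformly in $\theta$. By (2.6),

$$\big[\lambda I-(F-GD)(\vartheta_n)\big]\,\tilde x(\vartheta_n)\to0 .$$

The inverse of the bracketed matrix is bounded on $\Theta$. Thus $\tilde x(\vartheta_n)\to0$, which forces $(\tilde u,\tilde z)=0$. This is a contradiction. ■

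**Example 6.1**

Take the LQG designs for any compact set of first-order plants $(F,G,H)=(a,b,1)$ with $b\ne0$. The plants may be unstable, and $b$ may take both signs. Every pair is regular and has at most one zero. So (c2.2) holds, and Theorem 5.2 applies. ▲

### 6.3 Divergence

Condition (c2.1) cannot simply be dropped. Take the two fully observed models $z_{n+1}=2z_n\pm u_n+e_{n+1}$, with gains $\pm2$. Give them equal covariances, equal *a priori* probabilities and equal initial predictions. Then the weights remain equal, $u_n\equiv0$, and the output diverges, although (c2.2) holds.

The failure of (c2.2) has a stronger effect, which needs no special prior. Let $g_1,g_2$ be the unit vectors of $R^2$, and let $\Pi$ exchange them. For $a\in[2,3]$ and $j=1,2$, define $\theta(a,j)$ by

$$F=a\Pi,\qquad G=ag_j,\qquad H=L=I,\qquad \Sigma=a(I+g_jg_j^T),$$

with $D$ optimal for the cost $\sum(|z_n|^2+u_n^2)$. We call $j$ the *type* of the design.

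For $j=1$ the Riccati solution is diagonal, with entries $P_1=1+a^2P_2$ and $P_2=1+c_a$, where $c_a=a^2P_1/(1+a^2P_1)$. The case $j=2$ is symmetric. Hence

$$D=c_a\,g_j^T\Pi,\qquad 20/21\le c_a<1 .$$

All the covariances are distinct, and so are all the products $HG$. But $u_n=0$, $z_n=a^n\Pi^ng_2$ is a silent motion, in which $\theta(a,2)$ and $\theta(a,1)$ alternate.

**Theorem 6.3**

Let $A\subset[2,3]$ be any nonempty finite set, and take the bank $\{\theta(a,j):a\in A,\ j=1,2\}$ with any positive *a priori* probabilities. Let the plant be $\theta(\lambda,1)$, with $\lambda\in[2,3]\setminus A$, and put $\omega=\min_{a\in A}|\lambda-a|$. Start the plant at $x_0=Mg_2$ and all the filters at $(1-\omega/2)Mg_2$. Then

$$P\{|z_n|\ge\tfrac12M(1.9)^n\text{ for all }n\}\to1\qquad\text{as }M\to\infty .$$

**Proof**

The plant is

$$z_0=Mg_2+e_0,\qquad z_{n+1}=\lambda(\Pi z_n+g_1u_n)+e_{n+1}.$$

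Put $v_n=\sqrt M\,(1.1)^n$. We work on the event that $|e_n|\le v_n$ for all $n$, whose probability tends to one.

Let $j(n)=2$ for even $n$, and $j(n)=1$ for odd $n$. Let $M_n$ be coordinate $j(n)$ of $z_n$, and let $N_n$ be the other coordinate. Controllers of type $j(n)$ propose $-c_aN_n$, and the others propose $-c_aM_n$. Let $\pi_n$ be the total weight of the latter.

Let $\ell_{a,n}$ be the log-odds at time $n$ of $\theta(a,j(n))$ against the other design with the same $a$. Define

$$t_{a,0}=\frac{(\omega M/2)^2}{4a},\qquad t_{a,n}=\frac{(\lambda-a)^2M_{n-1}^2}{4a}\quad(n\ge1).$$

For large $M$ we prove the following by induction.

1) $|N_n|\le4v_n$ for even $n$, and $|N_n|\le13v_n$ for odd $n$.

2) $M_0=M+O(\sqrt M)$, and $1.9\le M_n/M_{n-1}\le3.1$ for $n\ge1$.

3) $0.5\,t_{a,n}\le\ell_{a,n}\le1.1\,t_{a,n}$ for all $a\in A$.

Statements 1 and 2 are clear at $n=0$. Suppose all three hold up to time $n$. Then

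$$\pi_n\le\max_ae^{-\ell_{a,n}}\le e^{-cM_n^2},$$

with $c>0$ depending only on $\omega$. Hence $|u_n+\bar c_nN_n|\le2$ for some $\bar c_n\in[20/21,1]$.

For odd $n$ the input enters $N_{n+1}$, and $|N_{n+1}|\le|N_n|/7+2v_{n+1}$. For even $n$, $|N_{n+1}|\le3|N_n|+v_{n+1}$. This proves statement 1 at time $n+1$. Also $M_{n+1}=\lambda M_n+O(v_n)$ and $v_n/M_n=O(M^{-1/2})$, which proves statement 2.

It remains to derive statement 3 at any time $n$ from statements 1 and 2 up to $n$, and statement 3 before $n$. For $n\ge1$, both designs with parameter $a$ have residual

$$(\lambda-a)M_{n-1}\,g_{j(n)}+O(v_n).$$

At $n=0$ they have residual $(\omega M/2)g_2+O(v_0)$. Their covariances have equal determinants. Their variances along $g_{j(n)}$ are $2a$ for type $j(n)$, and $a$ for the other type. Therefore

$$\ell_{a,n}=-\ell_{a,n-1}+\big(1+O(M^{-1/2})\big)\,t_{a,n},$$

uniformly in $n$, where $\ell_{a,-1}$ is fixed by the prior. Since $t_{a,n}\ge3t_{a,n-1}$ for $n\ge1$, statement 3 follows. ■

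At every step the model error makes Bayes' rule favour the controllers that ignore the growing coordinate. This happens however fine the bank is, and although every controller of type 1 stabilizes the plant.

With $A=\{a\}$ and $\lambda$ near $a$, the plant is arbitrarily close to a model. Condition (c5.1) then holds by continuity, as in the proof of Corollary 5.1. So (c2.2) cannot be omitted from Theorem 5.1 or from Theorem 5.2.

---

## CHAPTER VII

## SUGGESTIONS FOR FURTHER RESEARCH

### 7.1 Explicit Margins

The constants $c_0$ and $\delta$ were obtained by compactness, so the margins in Chapter 5 are not numerical. Explicit versions of Lemmas 3.1 and 3.2 would turn Theorem 5.2 into a rule for spacing the models.

### 7.2 Envelopes

Theorem 5.2 is restricted to one input and excludes the plants that violate (c5.1). We do not know whether either restriction is needed. The theorem also does not say that the cost approaches the optimal cost as the bank is refined.

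### 7.3 Equal Covariances and Moving Plants

The symmetric example of Section 6.3 needs a special prior. It would be useful to know when (c2.1) can be dropped for almost every prior. Plants that keep moving through the envelope are not covered here, and they presumably require some forgetting in (2.2).
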